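\documentclass{article}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sA}{\mathcal A}
\newcommand{\sF}{\mathcal F}
\newcommand{\sG}{\mathcal G}
\newcommand{\sL}{\mathcal L}
\newcommand{\sP}{\mathcal P}
\newcommand{\sQ}{\mathcal Q}
\newcommand{\sS}{\mathcal S}
\newcommand{\sT}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\newtheorem{thm}{Theorem}
\newtheorem{mres}{Main Result}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\begin{document}

\title{Optimal Stopping and the Sufficiency of Independent Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Henderson, Hobson and Zeng showed that if the value of stopping a one-dimensional diffusion depends only on the stopped law, then it is enough to draw a lower and an upper threshold at time zero from a suitable joint distribution. We show that, in their setting, the two thresholds may be drawn independently. Each attainable law with no atom at the starting point arises from exactly one pair of threshold laws, given by a Wiener--Hopf formula. This yields a solution of the Skorokhod embedding problem which can be run from samples of the target, without knowing the target.

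We also find the cost of working from samples. Consider rules which turn a random number $N$ of samples into finite thresholds and which embed every centred law on $\R$ exactly. At a centred law with variance $\sigma^2\in(0,\infty)$ and support extending from $a$ to $b$, the infimum over such rules of $\limsup_n\sqrt n\,\Prob(N>n)$ is $\sigma(1/|a|+1/b)/\sqrt{2\pi}$.
\end{abstract}

\section{Introduction and main results}

Let $Y$ be a regular one-dimensional diffusion, and suppose that its version in natural scale, $X$, is a local martingale started at zero. An agent attaches to each stopping time $\tau$ a value $V(\tau)$ which depends only on the law of $Y_\tau$. For a class $\sS$ of stopping times put $V_*(\sS)=\sup_{\tau\in\sS}V(\tau)$. Let $\sT$ be the class of all stopping times. Let $\sT_R$ be the class of randomized threshold rules, under which a pair $A\le0\le B$ is drawn at time zero and $X$ is stopped on leaving $(A,B)$. Henderson et al~\cite{HHZ} prove that every attainable law is attained within $\sT_R$, so that $V_*(\sT_R)=V_*(\sT)$.

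Think of $A$ as a stop-loss order and of $B$ as a take-profit order. \emph{Do the two orders have to be coordinated?} In the classical constructions they are. Skorokhod~\cite{Skorokhod} makes one threshold a function of the other. The rule of Hall~\cite{Hall}, on which \cite{HHZ} is built, embeds a centred law $\nu$ by drawing $(A,B)$ from a multiple of $(b-a)\nu(da)\nu(db)$. Nor does convexity help, since a mixture of product measures is not a product measure. Our first result is that no coordination is needed.

\begin{mres}[See Theorem~\ref{thm:embed} below]
Let $\nu\ne\delta_0$ be any law which can be attained by stopping $X$. Take $\xi_1,\xi_2,\ldots$ with law $\nu$ and unit exponentials $e_1,e_2,\ldots$, independent of each other and of $X$, and put $S_n=e_1\xi_1+\cdots+e_n\xi_n$. Set
\[ A=\xi_n \mbox{ for the first $n\geq1$ with } S_n<0,\qquad B=\xi_n \mbox{ for the first $n\geq1$ with } S_n\ge0, \]
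where a threshold is infinite if there is no such $n$. Then $A$ and $B$ are independent, and $X$ stopped on leaving $(A,B)$ has law $\nu$. If $\nu(\{0\})=0$, then any independent thresholds which embed $\nu$ have the same laws as $A$ and $B$.
\end{mres}

Let $\sT_I$ be the class of threshold rules with independent thresholds.

\begin{cor}[See Theorem~\ref{thm:suff} below]
In this setting $V_*(\sT_I)=V_*(\sT)$ for every law invariant $V$.
\end{cor}

The construction uses $\nu$ only through samples. An agent who sees the outcomes of another agent's stopping rule can therefore reproduce their distribution exactly, without learning it. If infinite thresholds are allowed and $X$ is Brownian motion then this is trivial, since one may wait until $X$ hits $\xi_1$, but the expected wait is infinite. For centred $\nu$ the thresholds above are finite and the stopped process is uniformly integrable. It is natural to ask how many samples this requires.

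\begin{mres}[See Theorem~\ref{thm:cost} below]
Consider rules which read a random number $N$ of samples from the target, then return two finite thresholds, and which embed every centred law on $\R$ exactly in Brownian motion. The thresholds need not be independent. Let $\nu$ be centred with variance $\sigma^2\in(0,\infty)$, and let $a_\nu$ and $b_\nu$ be the infimum and supremum of its support. Then every such rule has $\E_\nu[N]=\infty$, and, with $1/\infty=0$,
\[ \inf_{\rm rules}\ \limsup_{n\to\infty}\sqrt n\,\Prob_\nu(N>n)=\frac{\sigma}{\sqrt{2\pi}}\left(\frac1{|a_\nu|}+\frac1{b_\nu}\right). \]
\end{mres}

Many solutions of the Skorokhod embedding problem are known, see Ob\l\'oj~\cite{Obloj}. Those of threshold type are studied further by Pinelis~\cite{Pinelis} and Hirsch et al~\cite{HPRY}. To the best of our knowledge neither independent thresholds nor embedding from samples has been considered before.

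The tools behind the first result are classical. We use the duality lemma for random walks (Feller~\cite[Chapter XII]{Feller}). The factorization which appears is, as a piece of analysis, the one found by Rogers~\cite{Rogers} for processes with completely monotone jumps, see also Kwa\'snicki~\cite{Kwasnicki}. For a uniform target the calculation in Lemma~\ref{lem:ladder} is the law of diffuse reflection of Ambartsumian and Chandrasekhar~\cite{Chandra}. The new point is that the gambler's ruin formula turns embedding by independent thresholds into exactly this factorization problem.

The second result belongs with the literature on Bernoulli factories (Keane and O'Brien~\cite{KO}, Nacu and Peres~\cite{NP}). The closest problem there is that of Niazadeh et al~\cite{NPS}, who use samples to write an unknown point of a known polytope as the mean of a random vertex. In our problem not even a bound on the support is known, and this is the source of the heavy tail.

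\section{Problem specification and independent threshold rules}

We adopt the setting of \cite{HHZ}. On a filtered probability space, $Y$ is a regular time-homogeneous diffusion started in the interior of its state space. We suppose that $X=s(Y)$ is a local martingale, where $s$ is a scale function with $s(Y_0)=0$. Let $-\infty\le\ell<0<r\le\infty$ be the endpoints of the state space of $X$, and put $J=[\ell,r]\cap\R$. The class $\sT$ consists of the stopping times for which $X_\tau:=\lim_tX_{t\wedge\tau}$ exists almost surely. We write $\sP(\Gamma)$ for the probability measures on $\Gamma$, and $Q(\sS)=\{\sL(X_\tau):\tau\in\sS\}$.

\begin{ass}\label{ass:rich}
There is an $\sF_0$-measurable uniform random variable which is independent of $Y$.
\end{ass}

All randomizations below are functions of this variable.

\begin{ass}[Law invariance]\label{ass:law}
$V(\tau)=H(\sL(X_\tau))$ for some $H:Q(\sT)\to\R$.
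\end{ass}

A local martingale which is bounded below is a supermartingale. Hence, by Fatou's lemma and reflection, $Q(\sT)$ is contained in
\[ \sQ=\Big\{\nu\in\sP(J):\ \int x\,\nu(dx)\le0\mbox{ if }\ell>-\infty,\quad \int x\,\nu(dx)\ge0\mbox{ if }r<\infty\Big\}. \]

For $a\in[\ell,0]$ and $b\in[0,r]$ let $\tau_{a,b}=\inf\{t:X_t\notin(a,b)\}$. Unless both thresholds are infinite, $\tau_{a,b}\in\sT$ and the stopped law is
\[ \chi_{a,b}=\frac{b}{b-a}\,\delta_a+\frac{a}{a-b}\,\delta_b . \]
Here $\chi_{a,\infty}=\delta_a$, $\chi_{-\infty,b}=\delta_b$ and $\chi_{0,0}=\delta_0$. The class $\sT_I$ consists of those $\tau_{A,B}\in\sT$ for which $A$ and $B$ are $\sF_0$-measurable and $A$, $B$ and $Y$ are independent.

The stopped law has no atom at zero if and only if $A<0<B$ almost surely. The pair of laws of $A$ and $B$ then ranges over
\[ \sA=\big\{(\alpha,\beta)\in\sP([\ell,0))\times\sP((0,r]):\ \alpha(\{-\infty\})\,\beta(\{\infty\})=0\big\}. \]
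For $\alpha\in\sP([-\infty,0))$ and $\beta\in\sP((0,\infty])$ define
\[ f(z)=\int\frac{a}{a-z}\,\alpha(da)\quad(\Re z\ge0),\qquad g(z)=\int\frac{b}{b-z}\,\beta(db)\quad(\Re z\le0), \]
where the integrands equal one at infinite thresholds. Integrating $\chi_{a,b}$, we see that $(\alpha,\beta)\in\sA$ embeds $\nu$ if and only if
\begin{equation}\label{eq:system}
\nu(db)=f(b)\,\beta(db)\mbox{ on }(0,\infty),\qquad \nu(da)=g(a)\,\alpha(da)\mbox{ on }(-\infty,0).
\end{equation}
Our task is to solve this nonlinear system for $\alpha$ and $\beta$.

\section{Characterizing the laws generated by independent thresholds}

Given $\nu\in\sP(\R)$, let $\xi_i$, $e_i$ and $S_n$ be as in the introduction, with $S_0=0$. Put
\[ N_-=\inf\{n\ge1:S_n<0\},\qquad N_+=\inf\{n\ge1:S_n\ge0\},\qquad A=\xi_{N_-},\qquad B=\xi_{N_+}, \]
with $A=-\infty$ if $N_-=\infty$ and $B=\infty$ if $N_+=\infty$. We call $A$ and $B$ the \emph{ladder thresholds} of $\nu$.

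\begin{lem}\label{lem:ladder}
Suppose $\nu\in\sP(\R)$ and $\nu(\{0\})=0$. Then the ladder thresholds are independent, they are almost surely not both infinite, and their laws $\alpha$ and $\beta$ satisfy \eqref{eq:system}.
\end{lem}

\begin{proof}
The steps of $S$ have a continuous law, so we may ignore ties. One of the two thresholds equals $\xi_1$ and is finite.

Condition on $\xi_1,\ldots,\xi_n$, on $e_1,\ldots,e_{n-1}$ and on $N_-=n$. By lack of memory of $e_n$, the overshoot $-S_n$ is exponential with mean $|\xi_n|$. Hence for $b\in(0,\infty)$ and finite $a<0$,
\begin{equation}\label{eq:over}
\E\big[e^{S_{N_-}/b};A\in da\big]=\frac{b}{b-a}\,\alpha(da),\qquad\mbox{and so}\qquad \E\big[e^{S_{N_-}/b};N_-<\infty\big]=1-f(b).
\end{equation}

On $\{N_+>n\}$, a step with $\xi_{n+1}=b$ takes the walk above zero with probability $e^{S_n/b}$. Thus on $(0,\infty)$
\[ \beta(db)=\nu(db)\sum_{n\ge0}\E\big[e^{S_n/b};\,S_1<0,\ldots,S_n<0\big]. \]
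Reversing the first $n$ steps preserves $S_n$, and turns the event in the $n$th term into $\{S_n<S_j\mbox{ for all }0\le j<n\}$. So the sum runs over the descending ladder epochs. By \eqref{eq:over} and the strong Markov property the $k$th ladder epoch contributes $(1-f(b))^k$, for $k\ge0$. Since $f(b)>0$ we obtain $\beta(db)=\nu(db)/f(b)$. This is the first half of \eqref{eq:system}, and the second follows by reflection.

It remains to prove independence. Given $\xi_1=b>0$ we have $B=b$, and $A$ is the value of $\xi$ at the step where $S'_n=S_{n+1}-S_1$ first falls below $-e_1b$. This can only happen at a descending ladder epoch of $S'$. The variable $e_1b$ is exponential with mean $b$ and independent of $S'$. By \eqref{eq:over}, with probability $(1-f(b))^k$ the first $k$ ladder epochs are finite and the level has not been passed at any of them. Given this, and by lack of memory of $e_1$, the level is passed at the next ladder epoch by a step with $\xi\in da$ with probability
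\[ \Big(1-\frac{b}{b-a}\Big)\alpha(da)=\frac{a}{a-b}\,\alpha(da). \]
At $a=-\infty$ the same expression is the probability that there is no further ladder epoch. Summing over $k$ accounts for total probability one, and gives
\[ \Prob(\xi_1>0,A\in da,B\in db)=\frac{\nu(db)}{f(b)}\,\frac{a}{a-b}\,\alpha(da)=\frac{a}{a-b}\,\alpha(da)\beta(db) \]
on $[-\infty,0)\times(0,\infty)$. By reflection,
\[ \Prob(\xi_1<0,A\in da,B\in db)=\frac{b}{b-a}\,\alpha(da)\beta(db) \]
on $(-\infty,0)\times(0,\infty]$. Adding, the law of $(A,B)$ agrees with $\alpha\otimes\beta$ off the single point $(-\infty,\infty)$. Both are probability measures, so they are equal.
\end{proof}

For uniqueness we use a transform under which $\chi_{a,b}$ factorizes. For $\nu$ with no atom at zero let
\[ \Phi(z)=\int\frac{x}{x-z}\,\nu(dx),\qquad z\in i\R. \]
The inversion formula in the next lemma is of the type given by Baxter and Donsker~\cite{BD}.

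\begin{lem}\label{lem:WH}
Suppose $(\alpha,\beta)\in\sA$ embeds $\nu$. Then $\Phi=fg$ on $i\R$, and for $b>0$
\begin{equation}\label{eq:formula}
\log f(b)=\lim_{\epsilon\downarrow0}\frac1{2\pi}\int_{\R}\Big(\frac1{b-i\theta}-\frac1{\epsilon-i\theta}\Big)\log\Phi(i\theta)\,d\theta ,
\end{equation}
where $\log$ is the principal branch. The same formula with $\Phi(-i\theta)$ in place of $\Phi(i\theta)$ gives $\log g(-b)$. In particular $\nu$ determines $\alpha$ and $\beta$.
\end{lem}

\begin{proof}
For finite $a<0<b$ and $z\in i\R$,
\[ \int\frac{x}{x-z}\,\chi_{a,b}(dx)=\frac{ab}{b-a}\Big(\frac1{a-z}-\frac1{b-z}\Big)=\frac{a}{a-z}\cdot\frac{b}{b-z}. \]
The outer terms also agree if one threshold is infinite. Integrating against $\alpha\otimes\beta$ gives $\Phi=fg$.

Since $a/(a-z)=(1+z/|a|)^{-1}$, the function $f$ is continuous on $\{\Re z\ge0\}$ and analytic in the interior, with $f(0)=1$, $|f|\le1$ and
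\[ \Re f(z)\ge\int\frac{\alpha(da)}{(1+|z|/|a|)^2}\ge\frac1{(1+|z|)^2}\int(1\wedge a^2)\,\alpha(da)>0 . \]
So $\log f$ is continuous on this half-plane, analytic in the interior, and $O(\log|z|)$ at infinity. The same holds for $\log g$ on $\{\Re z\le0\}$. Both $f$ and $g$ have argument in $(-\pi/2,\pi/2)$, and therefore $\log\Phi=\log f+\log g$ on $i\R$.

The kernel $(b-z)^{-1}-(\epsilon-z)^{-1}$ is $O(|z|^{-2})$. Close the contour to the right for $\log f$ and to the left for $\log g$. The second term vanishes, and the expression under the limit in \eqref{eq:formula} equals $\log f(b)-\log f(\epsilon)$. Letting $\epsilon\downarrow0$ proves \eqref{eq:formula}. The formula for $g$ follows by reflection. Finally \eqref{eq:system} determines $\alpha$ and $\beta$ on $\R$, and any remaining mass lies at $-\infty$ and $\infty$ respectively.
\end{proof}

\begin{thm}\label{thm:embed}
Suppose $Y$ is as in Section~2 and Assumption~\ref{ass:rich} holds.
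\begin{enumerate}
\item[(i)] If $\nu\in\sQ$ and $\nu\neq\delta_0$, then the ladder thresholds define a rule $\tau\in\sT_I$ with $\sL(X_\tau)=\nu$. Consequently $Q(\sT_I)=Q(\sT)=\sQ$.
\item[(ii)] If in addition $\nu$ is centred, then $A$ and $B$ are finite, $(X_{t\wedge\tau})_{t\ge0}$ is uniformly integrable, and $\E|A|\;\E B=\int x^2\nu(dx)$.
\item[(iii)] The map from $(\alpha,\beta)$ to the stopped law is a bijection from $\sA$ onto $\{\nu\in\sQ:\nu(\{0\})=0\}$. Its inverse is given by \eqref{eq:system} and \eqref{eq:formula}.
\end{enumerate}
\end{thm}

\begin{proof}
First suppose $\nu(\{0\})=0$. Finite values of $A$ and $B$ lie in $J$. If $r<\infty$ then the steps of $S$ are non-degenerate with non-negative mean, so $\sup_nS_n=\infty$ and $B$ is finite. Similarly $A$ is finite if $\ell>-\infty$. By Lemma~\ref{lem:ladder}, $(\alpha,\beta)$ lies in $\sA$ and embeds $\nu$. Together with Lemma~\ref{lem:WH} and $Q(\sT)\subseteq\sQ$, this proves (iii).

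Now suppose $\nu=p\delta_0+(1-p)\nu'$ with $0<p<1$ and $\nu'(\{0\})=0$. Then $\nu'\in\sQ$. Deleting the pairs $(\xi_i,e_i)$ with $\xi_i=0$ leaves a sequence of the same kind for $\nu'$, which is independent of the event $\{\xi_1=0\}$. Let $A',B'$ be its ladder thresholds. Almost surely $A=A'$, while $B=0$ if $\xi_1=0$ and $B=B'$ otherwise. So $A$ and $B$ are independent and embed $\nu$. The law $\delta_0$ is attained by $A=B=0$. This proves (i).

If $\nu$ is centred then $S$ oscillates, so both thresholds are finite. Given $(A,B)$ the stopped process is a bounded martingale. Since $X_\tau$ is integrable, $X_{t\wedge\tau}=\E[X_\tau\,|\,\sF_t]$, which gives uniform integrability. The last identity in (ii) follows from $\int x^2\chi_{a,b}(dx)=|a|b$ and independence.
\end{proof}

\section{Sufficiency of independent threshold rules}

\begin{thm}\label{thm:suff}
Suppose $Y$ is as in Section~2 and Assumptions~\ref{ass:rich} and~\ref{ass:law} hold. Then $V_*(\sT_I)=V_*(\sT)$, and if the supremum is attained in $\sT$ then it is attained in $\sT_I$.
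\end{thm}

\begin{proof}
By Theorem~\ref{thm:embed}(i), both problems amount to maximizing $H$ over $\sQ$.
\end{proof}

No pair in $\sA$ can be dispensed with. If $H$ is the indicator function of the law which a given pair embeds, then by Theorem~\ref{thm:embed}(iii) no other pair of independent threshold laws is optimal.

\subsection{Examples}

\subsubsection{Symmetric targets}
Let $\nu\in\sQ$ be symmetric and integrable with no atom at zero. Then $-A$ and $B$ have the same law, and $(\E B)^2=\int x^2\nu(dx)$. For instance, if $\nu$ is uniform on $\{-2,-1,1,2\}$ then each threshold is placed at distance two with probability $\sqrt{5/2}-1$, and at distance one otherwise.

In general $\Phi(i\theta)=\int x^2(x^2+\theta^2)^{-1}\nu(dx)$ is real and even. The term in $\epsilon$ in \eqref{eq:formula} is then half a Poisson integral, and tends to $\frac12\log\Phi(0)=0$. Hence
\[ \beta(db)=\psi(b)\,\nu(db),\qquad \psi(b)=\exp\Big(-\frac b\pi\int_0^\infty\frac{\log\Phi(i\theta)}{b^2+\theta^2}\,d\theta\Big),\qquad b>0. \]
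If $\nu$ is uniform on $[-1,1]$ then $\Phi(i\theta)=1-\theta\arctan(1/\theta)$, and \eqref{eq:system} reads
\[ \frac1{\psi(b)}=\frac12\int_0^1\frac{a\,\psi(a)}{a+b}\,da . \]
Thus $\psi$ is Chandrasekhar's $H$-function for conservative isotropic scattering \cite{Chandra}. Brownian motion stopped at independent thresholds is uniform on $[-1,1]$ if and only if $|A|$ and $B$ both have density $\psi/2$ on $[0,1]$.

\subsubsection{Rank dependent utility}
Let $Y$ be in natural scale on $[0,\infty)$ with $Y_0=y$. Take the utility $x^p$ and the probability weighting function $u^q$, where $0<p<q<1$. By Xu and Zhou~\cite{XZ}, see also \cite[Proposition 1]{HHZ}, the optimal law of $Y_\tau$ is Pareto, with quantile function
\[ G(u)=y\,\frac{q-p}{1-p}\,(1-u)^{-(1-q)/(1-p)} . \]
Xu and Zhou attain this law with a drawdown rule, and Henderson et al with correlated thresholds. Theorem~\ref{thm:embed} shows that exactly one pair of laws for independent stop-loss and take-profit levels attains it. The levels are $y+A$ and $y+B$, where $A$ and $B$ are built from $\xi_i=G(U_i)-y$ with $U_i$ independent uniforms.

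\section{Threshold rules based on samples from the target law}

In this section $J=\R$, as for Brownian motion. Let $U,\xi_1,\xi_2,\ldots$ be the coordinates on $[0,1]\times\R^{\mathbb N}$, and put $\sG_n=\sigma(U,\xi_1,\ldots,\xi_n)$. Under $\Prob_\lambda$ the coordinates are independent, $U$ is uniform, and each $\xi_i$ has law $\lambda$.

A \emph{sampling rule} consists of a $(\sG_n)$-stopping time $N$ and, on $\{N<\infty\}$, a $\sG_N$-measurable pair of finite thresholds $A\le0\le B$. These objects do not depend on $\lambda$, and the sampling is completed before $X$ starts. The rule is \emph{exact} if
\[ \Prob_\nu(N<\infty)=1\quad\mbox{and}\quad\E_\nu[\chi_{A,B}]=\nu\qquad\mbox{for every centred }\nu\in\sP(\R). \]

By Theorem~\ref{thm:embed} the ladder thresholds give an exact rule: return $(0,0)$ if $\xi_1=0$, and otherwise take $N=N_+\vee N_-$. If $\nu(\{0\})=0$ then $\Prob_\nu(N>n)=\Prob_\nu(N_+>n)+\Prob_\nu(N_->n)$ for $n\ge1$. For a non-degenerate centred walk with finite variance each term is asymptotic to a positive multiple of $n^{-1/2}$, and for a symmetric continuous walk each equals $\binom{2n}{n}4^{-n}$, see \cite[XII.7 and XVIII.5]{Feller}. We now ask how far this can be improved.

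For a centred law $\nu$ with variance $\sigma^2\in(0,\infty)$ write
\[ \kappa=\frac1{|a_\nu|}+\frac1{b_\nu},\qquad C(\nu)=\frac{\sigma\kappa}{\sqrt{2\pi}} . \]
The lower bound rests on the fact that an exact rule must sometimes fail to terminate when it is fed a law which is not centred. The contamination argument we use is similar to one of Jacob and Thiery~\cite{JT}.

\begin{lem}\label{lem:defect}
Fix an exact rule and let $\lambda\in\sP(\R)$ be integrable. Then $d_\lambda=\lambda-\E_\lambda[\chi_{A,B};N<\infty]$ satisfies $0\le d_\lambda\le\lambda$, has mass $\Prob_\lambda(N=\infty)$, and has the same first moment as $\lambda$.
\end{lem}

\begin{proof}
For $\epsilon\in(0,1)$ choose $x$ so that $\lambda_\epsilon=(1-\epsilon)\lambda+\epsilon\delta_x$ is centred. Since $\lambda_\epsilon^{\otimes n}\ge(1-\epsilon)^n\lambda^{\otimes n}$, exactness gives, for any Borel set $\Gamma$,
\[ (1-\epsilon)^n\,\E_\lambda[\chi_{A,B}(\Gamma);N\le n]\le\E_{\lambda_\epsilon}[\chi_{A,B}(\Gamma)]=\lambda_\epsilon(\Gamma)\le\lambda(\Gamma)+\epsilon . \]
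Let $\epsilon\downarrow0$ and then $n\uparrow\infty$. We find that the measure $\E_\lambda[\chi_{A,B};N<\infty]$ is dominated by $\lambda$, and so is integrable. It is a mixture of centred laws, so its first moment is zero.
\end{proof}

\begin{lem}\label{lem:lower}
Let $\nu$ be centred with variance $\sigma^2\in(0,\infty)$. Every exact rule satisfies $\E_\nu[N]=\infty$ and $\limsup_n\sqrt n\,\Prob_\nu(N>n)\ge C(\nu)$.
\end{lem}

\begin{proof}
Let $h$ be bounded, with $\int h\,d\nu=0$, $\int h^2d\nu=1$ and $c_h:=\int xh(x)\,\nu(dx)>0$. For small $\epsilon>0$ the laws $\lambda_\pm=(1\pm\epsilon h)\nu$ have means $\pm\epsilon c_h$ and the same support as $\nu$. Let $q$ be the average of $\Prob_{\lambda_+}(N=\infty)$ and $\Prob_{\lambda_-}(N=\infty)$. By Lemma~\ref{lem:defect} these probabilities are at least $\epsilon c_h/b_\nu$ and $\epsilon c_h/|a_\nu|$, so
\begin{equation}\label{eq:qlow}
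q\ge\tfrac12\epsilon c_h\kappa .
\end{equation}

Put $w_i=(1-\epsilon^2h(\xi_i)^2)^{1/2}$, $W_n=w_1\cdots w_n$ and $t=\E_\nu[w_1]=1-\epsilon^2/2+O(\epsilon^4)$. By a change of measure, $\Prob_{\lambda_\pm}(N<\infty)=\E_\nu[\prod_{i\le N}(1\pm\epsilon h(\xi_i))]$. The geometric mean of the two products is $W_N$, so $1-q\ge\E_\nu[W_N]$. Telescoping $1-W_N$ we obtain
\begin{equation}\label{eq:qup}
q\le\E_\nu[1-W_N]=(1-t)\sum_{n\ge0}\E_\nu[W_n;N>n].
\end{equation}

Write $P_n=\Prob_\nu(N>n)$. We have $\E_\nu[w_1^2]=1-\epsilon^2$ and ${\rm Var}(w_1)=O(\epsilon^4)$, and therefore
\[ {\rm Var}(W_n)=(1-\epsilon^2)^n-t^{2n}\le n(1-\epsilon^2)^{n-1}{\rm Var}(w_1). \]
By the Cauchy--Schwarz inequality, $\E_\nu[W_n;N>n]\le t^nP_n+(P_n{\rm Var}(W_n))^{1/2}$. Since $P_n\to0$, we have $\sum_n(nP_n)^{1/2}(1-\epsilon^2)^{(n-1)/2}=o(\epsilon^{-3})$. Hence \eqref{eq:qup} gives
\[ q\le(1-t)\sum_{n\ge0}t^nP_n+o(\epsilon). \]
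Suppose $L=\limsup_n\sqrt nP_n$ is finite. As $\sum_{n\ge1}t^nn^{-1/2}\sim\sqrt{\pi/(1-t)}$, we get $q\le\epsilon L\sqrt{\pi/2}+o(\epsilon)$. Comparison with \eqref{eq:qlow} shows that $L\ge c_h\kappa/\sqrt{2\pi}$. Now let $h(x)\to x/\sigma$ in $L^2(\nu)$, so that $c_h\to\sigma$. This gives $L\geq C(\nu)$.

Finally suppose that $\E_\nu[N]<\infty$, and fix $h$. Then $q=O(\epsilon^2)$ by \eqref{eq:qup}. The measure $d_{\lambda_+}$ is dominated by $2\nu$ and has mass at most $2q$, so $\int x^2\,d_{\lambda_+}(dx)\to0$ as $\epsilon\downarrow0$. By Lemma~\ref{lem:defect} and the Cauchy--Schwarz inequality,
\[ (\epsilon c_h)^2\le2q\int x^2\,d_{\lambda_+}(dx)=o(\epsilon^2), \]
which is a contradiction.
\end{proof}

The bound \eqref{eq:qlow} is tight only if $d_{\lambda_\pm}$ sits at the ends of the support. This suggests using most of each batch of samples at once, and holding back only the extreme values. We pair the values held back by matching up-crossings with down-crossings of a level, an idea familiar from the extra head schemes of Liggett~\cite{Liggett} and Holroyd and Peres~\cite{HP}.

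Fix $m\ge1$. For a block $D=(x_1,\ldots,x_m)$ let $T(D)=\sum_ix_i$ and $\mu_D=\sum_i\delta_{x_i}$. If $T(D)>0$, form $\rho_D\le\mu_D$ by taking mass from the largest point downwards, splitting an atom if necessary, until the first moment of the mass taken is $T(D)$. This measure lives on $(0,\infty)$. If $T(D)<0$ do the same from the smallest point upwards, and if $T(D)=0$ put $\rho_D=0$. In each case $\mu_D-\rho_D$ has first moment zero.

Write $|\rho_D|$ for the mass of $\rho_D$, and $\gamma(D)=|\rho_D|/|T(D)|$ when $T(D)\ne0$. If $T(D)$ and $T(D')$ have opposite signs then
\[ \eta(D,D')=\frac1{\gamma(D)+\gamma(D')}\left(\frac{\rho_D}{|T(D)|}+\frac{\rho_{D'}}{|T(D')|}\right) \]
is a centred probability measure, symmetric in $D$ and $D'$.

Divide the samples into consecutive blocks $D_1,D_2,\ldots$ of length $m$. Put $T_j=T(D_j)$ and $Z_j=T_1+\cdots+T_j$, with $Z_0=0$. On $\{T_1\ne0\}$ let $\Lambda$ be uniform between $0$ and $T_1$, and let $K$ be the first $k$ for which $Z_k-\Lambda$ and $T_1$ have opposite signs. The rule $R_m$ is as follows.
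\begin{enumerate}
\item Read $D_1$. With probability $1-|\rho_{D_1}|/m$, select the law proportional to $\mu_{D_1}-\rho_{D_1}$.
\item Otherwise read on up to $D_K$, and select the law $\eta(D_1,D_K)$.
\end{enumerate}
The selected law is centred, finitely supported and known. Hall's rule \cite{Hall} turns it into finite thresholds with no further samples. All the auxiliary randomizations are generated independently from $U$. Let $N_m$ be the number of samples read.

\begin{lem}\label{lem:exact}
For every $m$ the rule $R_m$ is exact.
\end{lem}

\begin{proof}
Let $\nu$ be centred. The case $\nu=\delta_0$ is trivial. Otherwise $Z$ oscillates, so $K<\infty$ almost surely on $\{T_1\ne0\}$. We must show that the selected law has mean $\nu$.

For $k\ge2$, measuring the set of levels $\Lambda$ for which $K=k$ gives
\[ |T_1|\,\Prob_\nu(K=k\,|\,D_1,D_2,\ldots)=\Big(\min_{1\le j<k}Z_j-(Z_k\vee0)\Big)^++\Big((Z_k\wedge0)-\max_{1\le j<k}Z_j\Big)^+ . \]
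Reversing the order of $D_1,\ldots,D_k$ replaces $Z_j$ by $Z_k-Z_{k-j}$. This exchanges the two terms on the right, and it exchanges $D_1$ with $D_k$. Hence the measure $\Pi$ defined by $\int F\,d\Pi=\E_\nu[|T_1|F(D_1,D_K);T_1\neq0]$ is symmetric. The contribution of the second step to the mean of the selected law is therefore
\[ \frac1m\int\gamma(D)\,\eta(D,D')\,d\Pi=\frac1{2m}\int\big(\gamma(D)+\gamma(D')\big)\eta(D,D')\,d\Pi=\frac1m\int\frac{\rho_D}{|T(D)|}\,d\Pi=\frac1m\E_\nu[\rho_{D_1}]. \]
The first step contributes $\E_\nu[\mu_{D_1}-\rho_{D_1}]/m$. The sum is $\E_\nu[\mu_{D_1}]/m=\nu$.
\end{proof}

The next lemma is proved in the appendix.

\begin{lem}\label{lem:upper}
Let $\nu$ be centred with variance $\sigma^2\in(0,\infty)$. Then
\[ \limsup_{m\to\infty}\ \limsup_{n\to\infty}\sqrt n\,\Prob_\nu(N_m>n)\le C(\nu). \]
If $\nu$ is supported on two points then $\sqrt n\,\Prob_\nu(N_1>n)\to C(\nu)$.
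\end{lem}

\begin{thm}\label{thm:cost}
Let $\nu$ be centred with variance $\sigma^2\in(0,\infty)$. Every exact sampling rule has $\E_\nu[N]=\infty$, and the infimum over exact sampling rules of $\limsup_n\sqrt n\,\Prob_\nu(N>n)$ equals $C(\nu)$. The rules $R_m$, which do not depend on $\nu$, approach the infimum as $m\to\infty$. The rule $R_1$ attains it whenever $\nu$ is supported on two points.
\end{thm}

\begin{proof}
Combine Lemmas~\ref{lem:lower}, \ref{lem:exact} and~\ref{lem:upper}.
\end{proof}

In particular, suppose that such a $\nu$ has no atom at zero and is bounded on at least one side. Then $C(\nu)>0$, so the tail $n^{-1/2}$ of the ladder rule has the best possible order. Insisting on independent thresholds costs at most a factor depending on $\nu$.

\section{Discussion}

Henderson et al~\cite{HHZ} observe that an agent who sells only at new maxima or minima need not be following a pure threshold rule. Theorem~\ref{thm:embed} adds that the distribution of sale prices can never reveal that the two thresholds are coordinated. On the other hand, if independence is assumed, the scale function is known and there are no sales at the initial price, then this distribution identifies both threshold laws, although each sale shows only one threshold. The position resembles that for competing risks (Tsiatis~\cite{Tsiatis}). By \eqref{eq:system} the correction for selection is the weight $1/f(b)$, which is non-decreasing in $b$: distant orders are under-represented among those executed.

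There are other ways of simplifying the randomization in a stopping rule. For simple random walk, He et al~\cite{HHOZ} embed a law by tossing a fresh coin, with a bias depending on the state, at every step. Sokolov~\cite{Sokolov} replaces a path-dependent stopping intensity for a Markov process by a Markovian one. Such rules may stop at levels which have been visited before. A rule in $\sT_I$ in effect tosses one coin for each level, on the first visit only.

Theorem~\ref{thm:cost} depends on the requirement that one rule should serve all centred laws. If the support is known to lie in $[-M,M]$, then Hall's rule can be run by rejection, accepting a pair of samples $a<0<b$ with probability $(b-a)/2M$, and the number of samples has a geometric tail. The theorem also concerns only rules which finish sampling before the process starts. We have not determined what can be saved by sampling as the path unfolds, nor whether a single rule attains $C(\nu)$ for all $\nu$ at once.

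\appendix
\section{The number of samples used by the block rules}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
We drop the subscript $\nu$ from $\Prob$ and $\E$. Let $M_n=\min_{1\le j\le n}Z_j$. On $\{T_1>0\}$ the conditional probability of $\{K>n\}$ given the blocks is $M_n^+/T_1$. So for $n\ge1$
\begin{equation}\label{eq:tail}
\Prob(N_m>mn,\,T_1>0)=\frac1m\,\E[\gamma(D_1)M_n^+;T_1>0].
\end{equation}
By reversal, $M_n^+$ has the law of $\max_{0\le j\le n}Z_j-\max_{0\le j<n}Z_j$. Kac's formula (see Spitzer~\cite{Spitzer}) states that $\E[\max_{0\le j\le n}Z_j]=\sum_{j=1}^n\E[Z_j^+]/j$ for any integrable random walk. Hence
\begin{equation}\label{eq:kac}
\E[M_n^+]=\E[Z_n^+]/n .
\end{equation}
By the central limit theorem and uniform integrability, $\E[Z_n^+]\sim\sigma\sqrt{mn/2\pi}$ as $n\to\infty$.

If $m=1$ and $\nu$ is supported on two points, then $\gamma(D_1)$ is $1/b_\nu$ or $1/|a_\nu|$ according to the sign of $T_1$. Then \eqref{eq:tail}, \eqref{eq:kac} and their reflections give $\Prob(N_1>n)=\kappa\,\E[Z_n^+]/n$. This proves the last assertion.

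In general, fix $0<b<b_\nu$ and let $E_m=\{T_1>0,\ \gamma(D_1)>1/b\}$. For $u>0$ put $p_j(u)=\Prob(Z_i>-u\mbox{ for all }0\le i\le j)$. If $T_1>0$ and $K>n$ then $Z_j-T_1>-T_1$ for $1\le j\le n$. Splitting on $E_m$, we obtain
\begin{equation}\label{eq:split}
\Prob(N_m>mn,\,T_1>0)\le\frac{\E[Z_n^+]}{mnb}+\E[p_{n-1}(T_1);E_m].
\end{equation}
We show that the second term is negligible.

First we bound $p_{n-1}$ uniformly in $m$. Let $u_0=\sigma\sqrt m$. By the central limit theorem, $\Prob(T_1>2u_0)\ge1/50$ for all large $m$. If $T_1>2u_0$ and $Z_i-T_1>-u_0$ for $1\le i\le j+1$, then $M_{j+1}>u_0$. So by \eqref{eq:kac}
\[ \frac{u_0}{50}\,p_j(u_0)\le\E[M_{j+1}^+]\le\frac{u_0}{\sqrt{j+1}} . \]
Let $L(u)$ be the first $j$ with $Z_j\le-u$, and put $\phi_n(u)=\E[L(u)\wedge n]=\sum_{0\le j<n}p_j(u)$. We have just shown that $\phi_n(u_0)\le100\sqrt n$. The function $\phi_n$ is non-decreasing, and it is subadditive by the strong Markov property at $L(u)$. Since $p_j(u)$ is non-increasing in $j$,
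\[ p_{n-1}(u)\le\frac{\phi_n(u)}n\le\frac{100}{\sqrt n}\Big(1+\frac u{u_0}\Big). \]
As $\E[T_1^2]=u_0^2$, the Cauchy--Schwarz inequality now gives, for all large $m$ and all $n\geq1$,
\begin{equation}\label{eq:bad}
\sqrt{mn}\;\E[p_{n-1}(T_1);E_m]\le200\sqrt{m\,\Prob(E_m)} .
\end{equation}

Next we show that $m\,\Prob(E_m)\to0$. If $0<T_1\le\sum_{i\le m}\xi_i1_{\{\xi_i\ge b\}}$ then $\rho_{D_1}$ lives on $[b,\infty)$, and so $\gamma(D_1)\le1/b$. Hence $\sum_{i\le m}\xi_i1_{\{\xi_i<b\}}>0$ on $E_m$. The terms of this sum have finite variance and mean $-c$, where $c=\int_{[b,\infty)}x\,\nu(dx)>0$. Let $\Sigma_m$ be the sum after centring. The variables $\Sigma_m^2/m$ are uniformly integrable, by the central limit theorem and the constancy of their means. Therefore
\[ m\,\Prob(E_m)\le c^{-2}\,\E[\Sigma_m^2/m;\ \Sigma_m>cm]\to0 . \]

Combining this with \eqref{eq:split} and \eqref{eq:bad},
\[ \limsup_{m\to\infty}\ \limsup_{n\to\infty}\sqrt{mn}\;\Prob(N_m>mn,\,T_1>0)\le\frac{\sigma}{b\sqrt{2\pi}} . \]
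Let $b\uparrow b_\nu$, and add the reflected bound for $\{T_1<0\}$. On $\{T_1=0\}$ we have $N_m=m$. Finally $N_m$ is a multiple of $m$, so $\Prob(N_m>n)=\Prob(N_m>m\lfloor n/m\rfloor)$, and the lemma follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BD} Baxter G. and M.D. Donsker, 1957, On the distribution of the supremum functional for processes with stationary independent increments, {\em Trans. Amer. Math. Soc.}, 85, 73-87.

\bibitem{Chandra} Chandrasekhar S., 1950, {\em Radiative Transfer}, Clarendon Press, Oxford.

\bibitem{Feller} Feller W., 1971, {\em An Introduction to Probability Theory and Its Applications, Volume II}, second edition, Wiley, New York.

\bibitem{Hall} Hall W.J., 1968, On the Skorokhod embedding theorem, {\em Technical Report 33}, Stanford University, Department of Statistics.

\bibitem{HHOZ} He X.D., S. Hu, J. Ob\l\'oj and X.Y. Zhou, 2017, Two explicit Skorokhod embeddings for simple symmetric random walk, arXiv:1705.05635.

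\bibitem{HHZ} Henderson V., D. Hobson and M. Zeng, 2017, Optimal stopping and the sufficiency of randomized threshold strategies, arXiv preprint.

\bibitem{HPRY} Hirsch F., C. Profeta, B. Roynette and M. Yor, 2011, Constructing self-similar martingales via two Skorokhod embeddings, {\em S\'em. de Prob. XLIII}, 451-503.

\bibitem{HP} Holroyd A.E. and Y. Peres, 2005, Extra heads and invariant allocations, {\em Ann. Probab.}, 33, 31-52.

\bibitem{JT} Jacob P.E. and A.H. Thiery, 2015, On nonnegative unbiased estimators, {\em Ann. Statist.}, 43, 769-784.

\bibitem{KO} Keane M.S. and G.L. O'Brien, 1994, A Bernoulli factory, {\em ACM Trans. Model. Comput. Simul.}, 4, 213-219.

\bibitem{Kwasnicki} Kwa\'snicki M., 2018, Fluctuation theory for L\'evy processes with completely monotone jumps, arXiv:1811.06617.

\bibitem{Liggett} Liggett T.M., 2002, Tagged particle distributions or how to choose a head at random, in {\em In and Out of Equilibrium}, Birkh\"auser, Boston, 133-162.

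\bibitem{NP} Nacu \c{S}. and Y. Peres, 2005, Fast simulation of new coins from old, {\em Ann. Appl. Probab.}, 15, 93-115.

\bibitem{NPS} Niazadeh R., R. Paes Leme and J. Schneider, 2020, Combinatorial Bernoulli factories: matchings, flows and other polytopes, arXiv:2011.03865.

\bibitem{Obloj} Ob\l\'oj J., 2004, The Skorokhod embedding problem and its offspring, {\em Probability Surveys}, 1, 321-392.

\bibitem{Pinelis} Pinelis I., 2009, Optimal two-value zero-mean disintegration of zero-mean random variables, {\em Electron. J. Probab.}, 14, 663-727.

\bibitem{Rogers} Rogers L.C.G., 1983, Wiener--Hopf factorization of diffusions and L\'evy processes, {\em Proc. London Math. Soc.}, 47, 177-191.

\bibitem{Skorokhod} Skorokhod A.V., 1965, {\em Studies in the Theory of Random Processes}, Addison-Wesley, Reading, Mass.

\bibitem{Sokolov} Sokolov K., 2026, Markovization of randomized stopping times, arXiv:2609.24652.

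\bibitem{Spitzer} Spitzer F., 1956, A combinatorial lemma and its application to probability theory, {\em Trans. Amer. Math. Soc.}, 82, 323-339.

\bibitem{Tsiatis} Tsiatis A., 1975, A nonidentifiability aspect of the problem of competing risks, {\em Proc. Nat. Acad. Sci. USA}, 72, 20-22.

\bibitem{XZ} Xu Z.Q. and X.Y. Zhou, 2013, Optimal stopping under probability distortion, {\em Ann. Appl. Probab.}, 23, 251-282.

\end{thebibliography}
\end{document}
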